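# DONSKER CLASSES AND THE BEST CHOICE OF SIGNS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a countable pregaussian class of functions with bounded means. We show that $\mathscr F$ satisfies the CLT whenever the expected hereditary discrepancy of its trace on a sample of size $n$ is $O(n^{1/2}/\log n)$. This rate is optimal, even for uniformly bounded classes with a finite entropy integral. We also show that $\mathscr F$ satisfies the CLT if and only if the expected $\gamma_1$ functional of its trace, for the sup norm, is $o(n^{1/2})$.

*Key words and phrases.* Empirical processes, Donsker classes, pregaussian classes, hereditary discrepancy, generic chaining.

## 1. Introduction

Talagrand (1987a) splits the trace of a pregaussian class on a random sample into a part controlled by the Gaussian process and a remainder. The central limit theorem (CLT) holds exactly when the remainder can be made small in $l^1$, and he stresses that this requirement involves no cancellation. One might therefore expect that when a pregaussian class fails the CLT, the sums $\sum\pm f(X_i)$ are large on some part of the sample for *every* choice of signs. In other words, can the random signs in the usual criterion for the CLT be replaced by the best signs?

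For classes of sets they can, by a theorem of Talagrand (1988). We shall show that for classes of functions they cannot, and that the price of the replacement is exactly a factor $\log n$. The proof makes use of the sup norm on the sample. It also gives a description of Donsker classes in terms of this norm, in which no $l^1$ perturbation appears.

The closest earlier work on the first question is Mendelson (2011), who proves the opposite kind of implication: a subgaussian class with a continuous Gaussian process has discrepancy $o(n^{1/2})$ on a typical sample. In Banach space theory, random signs and best signs correspond to type and infratype. These notions agree for exponents $p<2$ and differ for $p=2$ [Talagrand (1992, 2004)]. Those results concern all finite families of vectors in a space, whereas we deal with samples from one pregaussian law. Bednorz and Martynek (2022) give a nonasymptotic form of Talagrand's decomposition, which does not address the choice of signs.

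## 2. Notation and results

Let $(X_i)$ be independent with law $P$, and let $(\varepsilon_i)$ be independent random signs, independent of $(X_i)$. Classes of functions are always countable subsets of $\mathscr L^2(P)$ with a finite envelope and bounded means. The $L^2(P)$ norm is $\|\cdot\|$. The letter $K$ denotes a universal constant and $K(\alpha)$ a constant depending only on $\alpha$; both may change from line to line. Set
$$\mathscr F_\delta=\{f-g;\ f,g\in\mathscr F,\ \|f-g\|\le\delta\},$$
$$R_n(G)=E\sup_{f\in G}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|,\qquad r(\delta)=\limsup_n n^{-1/2}R_n(\mathscr F_\delta).$$
Let $w(G)$ be the expected supremum over $G$ of the isonormal process of $L^2(P)$.

We use three standard facts [see Ledoux and Talagrand (1991), Chapters 11 and 14, and Talagrand (1987a), Lemmas 6 and 7].

- A Donsker class is pregaussian. A pregaussian class is totally bounded in $L^2(P)$ and satisfies $\lim_{\delta\to0}w(\mathscr F_\delta)=0$.
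- A totally bounded class is a Donsker class if and only if $\lim_{\delta\to0}r(\delta)=0$.
- A class is pregaussian if its $L^2(P)$ covering numbers satisfy the *entropy condition* $\int_0^1(\log N(\lambda))^{1/2}d\lambda<\infty$.

The hereditary discrepancy of $T\subset\mathbb R^n$ is
$$D(T)=\max_{I\subset\{1,\dots,n\}}\ \min_{\sigma\in\{-1,1\}^I}\ \sup_{t\in T}\Big|\sum_{i\in I}\sigma_it_i\Big|.$$
We write $D_n(G)$ for its value on the trace $\{(f(X_i))_{i\le n};\ f\in G\}$.

A sequence $(T_k)_{k\ge0}$ of subsets of a finite pseudometric space $(T,d)$ is *admissible* if $\operatorname{card}T_0=1$ and $\operatorname{card}T_k\le2^{2^k}$. For $\alpha=1,2$, let
$$\gamma_\alpha(T,d)=\inf\ \sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T_k),$$
the infimum being over admissible sequences. Consider the random norm $M_{n,\infty}(f)=\max_{i\le n}|f(X_i)|$. We denote by $\Gamma_n(G)$ the supremum of $\gamma_1(G',M_{n,\infty})$ over the finite subclasses $G'$ of $G$. It is elementary that
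$$G\subset G_1+G_2\quad\Longrightarrow\quad\Gamma_n(G)\le K\big(\Gamma_n(G_1)+\Gamma_n(G_2)\big).\tag{1}$$

We recall three known results. The first is given only for comparison.

**THEOREM A** [Giné and Zinn (1984), Talagrand (1988)]. *A pregaussian class of sets is a Donsker class if and only if the size of the largest subset of $\{X_1,\dots,X_n\}$ that it shatters is $o(n^{1/2})$ in probability.*

**THEOREM B** [Talagrand (1987b)]. *For a finite class $G$, we have $\gamma_2(G,\|\cdot\|)\le Kw(G)$.*

**THEOREM C** [Talagrand (1994)]. *Let $(Y_i)$ be independent with density $e^{-|y|}/2$. For a finite set $T\subset\mathbb R^n$, we have $\gamma_1(T,\|\cdot\|_\infty)\le KE\sup_{t\in T}\sum Y_it_i$.*

Every Donsker class satisfies $ED_n(\mathscr F)=o(n^{1/2})$ (Lemma 4). A shattered set of size $q$ has discrepancy at least $q/2$, so Theorem A gives the converse for pregaussian classes of sets. Our main result says what happens for functions.

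**THEOREM 1.** *Let $(b_n)$ be a positive nondecreasing sequence such that $n^{-1/2}b_n$ is nonincreasing. The following are equivalent:*

(I) *Every pregaussian class with $ED_n(\mathscr F)=O(b_n)$ is a Donsker class.*

(II) *Every uniformly bounded class that satisfies the entropy condition and has $ED_n(\mathscr F)=O(b_n)$ is a Donsker class.*

(III) *$b_n=O(n^{1/2}/\log n)$.*

In (I) and (II) the probability space is arbitrary. The next result is the description by the sup norm.

**THEOREM 2.** *A class $\mathscr F$ is a Donsker class if and only if it is pregaussian and $E\Gamma_n(\mathscr F)=o(n^{1/2})$.*

Chaining with Bernstein's inequality bounds the empirical process by $\gamma_2$ for the $L^2$ norm and $\gamma_1$ for the uniform norm [see, e.g., Mendelson and Zinn (2006), Corollary 1.5]. That bound is infinite for any infinite class of sets. Theorem 2 shows that it becomes sharp enough to decide the CLT once the uniform norm is taken over the sample only.

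The sufficiency parts of both theorems come from the following inequalities.

**THEOREM 3.** *Let $G$ be a finite class with $0\in G=-G$. For all $n\ge1$ and $\alpha>0$,*
$$R_n(G)\le K\big(n^{1/2}w(G)+E\Gamma_{2n}(G)\big),\tag{2}$$
$$R_n(G)\le\alpha\big(ED_n(G)\log n+E\Gamma_n(G)\big)+K(\alpha)\big(n^{1/2}w(G)+ED_n(G)\big).\tag{3}$$

It is because $\alpha$ can be taken arbitrarily small that (III) has $O$ rather than $o$. All the proofs are in Section 3, except that of (II) ⇒ (III), which is a construction and occupies Section 4.

## 3. Proof of Theorems 1, 2 and 3

We begin with four lemmas. The first is not needed for the theorems, but it justifies the comparison with sets made above.

**LEMMA 4.** *If $\mathscr F$ is a Donsker class, then $ED_n(\mathscr F)=o(n^{1/2})$.*

PROOF. Let $\{f_l\}$ be a finite $\delta$-net of $\mathscr F$. Choose simple functions $s_l$ with $\sum_l\|f_l-s_l\|\le\delta$, all constant on the cells of one partition into $q$ sets. Then $\mathscr F\subset\{s_l\}+G$, where $G=\mathscr F_\delta+\{f_l-s_l\}$, and $R_n(G)\le R_n(\mathscr F_\delta)+\delta n^{1/2}$.

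Given $I$, form pairs of indices whose points lie in the same cell, leaving at most $q$ indices unpaired. Give independent random signs to the unpaired indices and to the first member of each pair, and give the opposite sign to the second member. The signed sum of $s_l$ is then at most $q\|s_l\|_\infty$ in absolute value. On $G$ we have two sums with independent signs, and each has an expected supremum at most that of the sum over the whole sample. Hence $\limsup n^{-1/2}ED_n(\mathscr F)\le2r(\delta)+2\delta$. □

The next lemma combines Theorem C with the usual multiplier argument, as in Giné and Zinn (1984).

**LEMMA 5.** *There is a universal constant $K_0$ with the following property. If $a,b\ge0$ and $R_m(G)\le am^{1/2}+b$ for all $m\ge1$, then*
$$E\Gamma_n(G)\le K_0\big(an^{1/2}+b\log(en)\big).$$

PROOF. Write $Y_i=\varepsilon_i\int_0^\infty1_{\{|Y_i|>s\}}ds$, and let $\nu(s)$ be binomial with parameters $n$ and $e^{-s}$. By Theorem C,
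$$E\Gamma_n(G)\le K\int_0^\infty ER_{\nu(s)}(G)\,ds\le K\int_0^\infty\big(a(ne^{-s})^{1/2}+b\min(1,ne^{-s})\big)ds.\qquad\square$$

**LEMMA 6.** *Suppose that $E\exp\xi_\theta\le1$ for each $\theta$ in a finite set, and that $\sum_\theta\exp(-2L_\theta)\le1$. Then $E\xi_{\theta^*}\le2EL_{\theta^*}$ for every random index $\theta^*$.*

PROOF. By Jensen's inequality, $E(\xi_{\theta^*}-2L_{\theta^*})\le\log\sum_\theta E\exp(\xi_\theta-2L_\theta)\le0$. □

Given an admissible sequence, we call a pair $(k,t)$ with $t\in T_k$ a *label*, of *length* $2^k$. Since $\sum_k(2e^{-2})^{2^k}<1$, Lemma 6 applies when $\theta$ is a pair of labels and $L_\theta$ is the sum of their lengths.

Lower bounds for the discrepancy will come from a counting argument in the tradition of Elton (1983). We use the fact that a family $\mathscr A$ of subsets of a finite set shatters at least $\operatorname{card}\mathscr A$ sets [Pajor (1985)].

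**LEMMA 7.** *Let $T\subset\mathbb R^n$, $I\subset\{1,\dots,n\}$, $a>0$ and $L\ge1$. For $i\in I$, let $\sigma_i=\pm1$, $s_i\in\mathbb R$ and $v_i\in[a,La]$. Suppose that for each $A\subset\{1,\dots,n\}$ there are $t^A\in T$ and a set of indices $B_A$ such that, for $i\in I\setminus B_A$,*
$$\sigma_it^A_i\ge s_i+v_i\quad\text{if }i\in A,\qquad\sigma_it_i^A\le s_i\quad\text{if }i\notin A.$$
*Then*
$$\sum_{i\in I}v_i\le8D(T)+K(L)\,a\Big(1+2^{-n}\sum_A\operatorname{card}B_A\Big).$$

PROOF. We can take $a=1$. Let $V=\sum_Iv_i$, so that $\operatorname{card}I\le V$. Fix $0<\eta<1$ with $\eta\log(e/\eta)\le1/(64L)$. Suppose that
$$V>\frac2\eta\Big(1+2^{-n}\sum_A\operatorname{card}B_A\Big).$$
We must show that $V\le8D(T)$. Note that $V>64L$.

For at least half of the sets $A$ we have $\operatorname{card}B_A\le\eta V$. The number of subsets of $I$ of size at most $\eta V$ does not exceed $\eta^{-\eta V}(1+\eta)^V\le e^{V/(64L)}$. So there is one such subset $B$ for which $B_A\cap I=B$ for a proportion at least
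$$\tfrac12e^{-V/(64L)}>e^{-V/(32L)}$$
of the sets $A$. The traces of these sets on $I\setminus B$ form a family $\mathscr A$ that contains at least the same proportion of the subsets of $I\setminus B$.

We have $\sum_{I\setminus B}v_i\ge3V/4$ and $\sum v_i^2\le LV$. By Hoeffding's inequality, the proportion of sets $U\subset I\setminus B$ with $\sum_Uv_i<V/4$ is at most $e^{-V/(32L)}$. Hence $\mathscr A$ shatters a set $U$ with $\sum_Uv_i\ge V/4$.

Given any signs $(\tau_i)_{i\in U}$, take $A,A'$ among the selected sets with $A\cap U=\{i;\ \tau_i=\sigma_i\}$ and $A'\cap U=U\setminus A$. Then $\sum_U\tau_i(t_i^A-t_i^{A'})\ge V/4$. Thus $D(T)\ge V/8$. □

We now fix $G$ and $n$ as in Theorem 3, and a number $\Lambda\ge2$. Let $\Phi=\max_{f\in G}|f|$, and set
$$\mu=E\max_{i\le n}\Phi(X_i),\qquad a_0=2n^{1/2}w(G)+2\mu,\qquad a_j=\Lambda^{-j}a_0,\qquad J=\Big\lceil\frac{\log n}{\log\Lambda}\Big\rceil.$$
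We can assume $a_0>0$. Since $G$ is symmetric, $\|f\|\le2w(G)$ for $f\in G$. By Theorem B there is then an admissible sequence $(T_k)$ in $G$, with $T_0=\{0\}$ and $T_k=G$ for large $k$, such that
$$\sum_k2^{k/2}\Delta_k(f)\le Kw(G)\qquad(f\in G),$$
where $\Delta_k(f)$ is the $L^2(P)$ distance from $f$ to $T_k$.

For $f\in G$ and $j\ge0$, let $k$ be the smallest integer with $n^{1/2}\Delta_k(f)\le a_j2^{k/2}$. Let $g_j=g_j(f)$ be a point of $T_k$ closest to $f$, and let $l_j=l_j(f)=2^k$. We call $(k,g_j)$ the $j$th *first label* of $f$. We have $g_0=0$ and
$$n\|f-g_j\|^2\le a_j^2l_j,\qquad nP(|f-g_j|>a_j)\le l_j.\tag{4}$$
The numbers $a_j$ that lead to a given $k\ge1$ are less than $n^{1/2}2^{-(k-1)/2}\Delta_{k-1}(f)$, so their sum is at most twice this quantity. Therefore
$$\sum_{j\ge0}a_jl_j\le Ka_0.\tag{5}$$

We do the same for a sup distance $d$ over finitely many points. Choose an admissible sequence $(T'_k)$ that attains $\gamma_1(G,d)$ and equals $G$ for large $k$. There are only finitely many candidates, so the choice can be made a measurable function of $d$ alone. Let $k$ be the smallest integer with $d(f,T'_k)\le a_j/2$, let $g_j'$ be a closest point of $T'_k$, and let $l'_j=2^k$. We call $(k,g'_j)$ the $j$th *second label* of $f$. As before,
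$$\sum_{j\ge0}a_jl'_j\le2a_0+8\gamma_1(G,d).\tag{6}$$

From now on $f$ is a random element of $G$ that maximizes $\sum_{i\le n}\varepsilon_if(X_i)$. Put $u_j=f-g_j$ and, for $j\ge1$,
$$v_j=\min(|u_j|-2a_j,\ 6a_{j-1})\,1_{\{|u_j|>3a_j\}},\qquad V_j=\sum_{i\le n}v_j(X_i).$$
The following lemma is a form of the truncation in Talagrand (1987a), with the $l^1$ part sorted by amplitude.

**LEMMA 8.** $R_n(G)\le K\Lambda a_0+\sum_{j=1}^JEV_j$.

PROOF. Write $[x]_b$ for the truncation of $x$ at $\pm b$. We have
$$f=\big(f-[f]_{3a_0}\big)+\sum_{j=1}^J\big([u_{j-1}]_{3a_{j-1}}-[u_j]_{3a_j}\big)+[u_J]_{3a_J}.$$
The last term contributes at most $3na_J\le3a_0$ to $R_n(G)$.

The first term is bounded by $\Phi1_{\{\Phi>2\mu\}}$. We have $\Pr(\max_i\Phi(X_i)\le2\mu)\ge1/2$. Considering the events where exactly one $\Phi(X_i)$ exceeds $2\mu$, we get $\mu\ge\frac12\sum_iE\Phi(X_i)1_{\{\Phi(X_i)>2\mu\}}$. So this term contributes at most $2\mu\le a_0$.

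Now fix $j$, and set $b=3a_{j-1}$, $h=g_j-g_{j-1}$ and $u=[u_j]_{3a_j}$. Thus $u_{j-1}=u_j+h$ and $|u|\le b/2$. First,
$$\big|[u_j+h]_b-[u+h]_b\big|\le\min(|u_j-u|,2b)\le v_j.$$
Next, $[u+h]_b-u-[h]_b$ vanishes where $|h|\le b/2$, and is everywhere bounded by $|u|\le b/2$. With $y=[h]_b/b$, it is therefore bounded by $2by^2$. It follows that
$$\sum_i\varepsilon_i\big([u_{j-1}]_b-u\big)(X_i)\le V_j+b\sum_i\big(\varepsilon_iy(X_i)+2y(X_i)^2\big).$$

The function $y$ is determined by two first labels. For $|x|\le1$ we have $e^{2x^2}\cosh x\le1+12x^2$. So Lemma 6 applies to the variables
$$\xi=\sum_i\big(\varepsilon_iy(X_i)+2y(X_i)^2\big)-12n\|y\|^2.$$
By (4), $n\|y\|^2\le l_j+l_{j-1}$ for the labels of $f$. The $j$th term thus contributes at most $EV_j+14bE(l_j+l_{j-1})$. We sum over $j$ and use (5). □

PROOF OF THEOREM 3. We first prove (2), taking $\Lambda=2$. Let $(X'_i)_{i\le n}$ be a second sample, independent of everything else. Define the second labels using the sup distance over all $2n$ points. This distance is unchanged when any $X_i$ and $X_i'$ are exchanged.

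Fix $j$. To a first and a second label, with points $g$ and $g'$, associate the set $C=\{|g-g'|>2a_j\}$ and the variable
$$\xi=\tfrac12\sum_i\big(1_C(X_i)-3\cdot1_C(X_i')\big).$$
Since $e^{1/2}+e^{-3/2}<2$, Lemma 6 applies conditionally on the unordered pairs $\{X_i,X_i'\}$. For the labels of $f$ we have, on the $2n$ points,
$$\{|u_j|>3a_j\}\subset C\subset\{|u_j|>a_j\}.$$
Since $f$ is independent of $(X_i')$, (4) gives
$$E\operatorname{card}\{i;\ |u_j(X_i)|>3a_j\}\le3El_j+4E(l_j+l'_j).$$
As $v_j\le12a_j$, (5) and (6) yield $\sum_jEV_j\le K(a_0+E\Gamma_{2n}(G))$. Finally, $0\in G$ implies $\mu\le2E\Gamma_{2n}(G)$. So (2) follows from Lemma 8.

We now prove (3), leaving $\Lambda$ free for the moment. Fix $A\subset\{1,\dots,n\}$, and define the second labels using the sup distance over $(X_i)_{i\in A}$. The $\gamma_1$ functional of $G$ for this distance is at most $\Gamma_n(G)$.

Fix $j$, and order $G$ once and for all. Let $f^A$ be the first element of $G$ that has the same two $j$th labels as $f$. Then $|f-f^A|(X_i)\le a_j$ for $i\in A$, and $f^A$ satisfies (4) with the same $g_j$ and $l_j$. Let
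$$B_{A,j}=\{i\notin A;\ |f^A-g_j|(X_i)>a_j\}.$$

Condition on $(X_i)_{i\in A}$. Each pair of labels that occurs in $G$ then determines its representative, independently of $(X_i)_{i\notin A}$. By (4), the corresponding count is binomial with mean at most the length $l$ of the first label. For $\tau>0$, its Laplace transform at $\tau$ is therefore at most $\exp(e^\tau l)$. Lemma 6 gives
$$\tau E\operatorname{card}B_{A,j}\le(e^\tau+2)El_j+2El'_j.$$
By (5) and (6), for every $A$,
$$\sum_{j=1}^Ja_jE\operatorname{card}B_{A,j}\le K(\tau)a_0+16\tau^{-1}E\Gamma_n(G).\tag{7}$$

For each $j$ and each outcome, apply Lemma 7 to the trace of $G$ with
$$I=\{i;\ v_j(X_i)>0\},\quad\sigma_i=\operatorname{sign}u_j(X_i),\quad s_i=\sigma_ig_j(X_i)+a_j,\quad a=a_j,\quad L=6\Lambda.$$
The weights are the numbers $v_j(X_i)$, the vector $t^A$ is the trace of $f^A$, and $B_A=B_{A,j}$. The hypothesis holds for $i\in A$ because $v_j\le|u_j|-2a_j$ on $I$, and for $i\notin A$ by the definition of $B_{A,j}$. Summing over $j$ and using (7) and Lemma 8, we get
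$$R_n(G)\le8\Big(1+\frac{\log n}{\log\Lambda}\Big)ED_n(G)+K(\Lambda,\tau)a_0+\frac{K(\Lambda)}\tau E\Gamma_n(G).$$
Choose $\Lambda$ with $8/\log\Lambda\le\alpha$, and then $\tau$ with $K(\Lambda)/\tau\le\alpha$. Taking singletons in the definition of $D_n$ shows that $\mu\le ED_n(G)$, and (3) follows. □

By taking suprema over finite symmetric subclasses, we see that (2) and (3) also hold for $G=\mathscr F_\delta$.

PROOF OF THEOREM 2. Suppose that $\mathscr F$ is pregaussian and $E\Gamma_n(\mathscr F)=o(n^{1/2})$. By (1), $\Gamma_n(\mathscr F_\delta)\le K\Gamma_n(\mathscr F)$. So (2) gives $r(\delta)\le Kw(\mathscr F_\delta)$, which tends to zero with $\delta$.

Conversely, let $\mathscr F$ be a Donsker class, and let $H$ be a finite $\delta$-net of $\mathscr F$. Then $\Gamma_n(H)\le K(H)\max_{f\in H}M_{n,\infty}(f)$, which has expectation $o(n^{1/2})$ by square integrability. Since $\mathscr F\subset H+\mathscr F_\delta$, (1) and Lemma 5 give $\limsup n^{-1/2}E\Gamma_n(\mathscr F)\le Kr(\delta)$. Now let $\delta\to0$. □

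PROOF OF THEOREM 1. The entropy condition implies that the class is pregaussian, so (I) ⇒ (II). The implication (II) ⇒ (III) is Theorem 9 below.

We prove (III) ⇒ (I). Since $D_n$ is nondecreasing in $n$, there is $c$ such that $ED_n(\mathscr F)\le cn^{1/2}/\log(en)$ for all $n$. Fix $\alpha\le1/(2K_0)$, and take $\delta$ small enough that $w(\mathscr F_\delta)<\infty$. Note that $D_n(\mathscr F_\delta)\le2D_n(\mathscr F)$.

Let $G\subset\mathscr F_\delta$ be as in Theorem 3. The number $s=\sup_nn^{-1/2}R_n(G)$ is finite because $G$ is finite. By (3) and Lemma 5,
$$s\le\alpha(2c+K_0s)+K(\alpha)\big(w(\mathscr F_\delta)+2c\big).$$
So $s$ is bounded independently of $G$, and $r(\delta)<\infty$.

Lemma 5 now shows that $\limsup n^{-1/2}E\Gamma_n(\mathscr F_\delta)\le K_0r(\delta)$. Applying (3) to $\mathscr F_\delta$ and letting $n\to\infty$, we get
$$r(\delta)\le\alpha\big(2c+K_0r(\delta)\big)+K(\alpha)w(\mathscr F_\delta).$$
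Hence $\limsup_{\delta\to0}r(\delta)\le4\alpha c$, and $\alpha$ is arbitrarily small. □

## 4. Examples

**THEOREM 9.** *Let $(b_n)$ be as in Theorem 1, and suppose that $n^{-1/2}b_n\log n$ is unbounded. Then there is a countable uniformly bounded class that satisfies the entropy condition, has $ED_n(\mathscr F)\le b_n$ for all $n$, and is not a Donsker class.*

As in Theorem 12 of Talagrand (1987a), the failure of the CLT will be shared equally among $k$ levels of decreasing amplitude. The new feature is a linear coupling between the levels. It has little effect on the entropy, but it allows the signs on one level to cancel the contribution of the coarser ones.

Let $A_1,\dots,A_k$ be disjoint sets with $\operatorname{card}A_j=\rho^j$. Let $W$ be their union, and let $(e_x)$ be the canonical basis of $\mathbb R^W$.

**LEMMA 10.** *There is an integer $\rho_0\ge2^{100}$ such that the following holds for all integers $\rho\ge\rho_0$ and $k\ge1$. One can find vectors*
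$$z_x=\rho^{-j}\sum_{0\le d<j}\varphi_{x,d}\in\mathbb R^W\qquad(x\in A_j),$$
*where $\varphi_{x,0}=e_x$, $\varphi_{x,d}$ is supported by $A_{j-d}$ and $\|\varphi_{x,d}\|_1\le2^{24d}$, such that for each $I\subset W$,*
$$\min_{\sigma\in\{-1,1\}^I}\Big\|\sum_{x\in I}\sigma_xz_x\Big\|_1\le K\max_j\big(\rho^{-j}\operatorname{card}(I\cap A_j)\big)^{1/2}.$$

PROOF. *Step 1: choice of the vectors.* For $x\in A_j$ and $1\le d<j$, let $\varphi_{x,d}$ be $2^{19d}$ times a sum of $32^d$ terms $ue_v$. Here each $u$ is uniform on $[-1,1]$, each $v$ is uniform on $A_{j-d}$, and all these variables are independent. Set
$$\psi_{x,d}=\sum_{d/2<d'<j}\varphi_{x,d'}.$$
Say that $c\in[-1,1]^W$ is $(j,d)$-*large* if $|c_v|\ge4^{-d}$ for a proportion at least $16^{-d}$ of the points $v$ of $A_{j-d}$.

Fix such a $c$. Except with probability at most $\exp(-2^d)\le4^{-d}$, one of the terms of $\varphi_{x,d}$ has $|c_v|\ge4^{-d}$. Conditionally on everything but the coefficient $u$ of the first such term, $\langle c,\psi_{x,d}\rangle$ is uniform on an interval of length at least $2\cdot2^{17d}$. Hence
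$$\Pr\big(|\langle c,\psi_{x,d}\rangle|\le2^{15d}\big)\le2\cdot4^{-d}.$$

For $m$ i.i.d. vectors in $\mathbb R^q$, the expected supremum over all slabs of the difference between empirical and true probabilities is at most $K(q/m)^{1/2}$. This is the standard bound for Vapnik–Chervonenkis classes, applied to half-spaces. The $\rho^j$ vectors $\psi_{x,d}$, $x\in A_j$, are i.i.d. in a space of dimension at most $2\rho^{j-d/2}$, so here the bound is $K\rho^{-d/4}$.

Take $\rho_0$ so large that $\sum_{d\ge1}4^dK\rho_0^{-d/4}<1$. Treating each $j$ separately, we can then fix the vectors so that, for all $1\le d<j\le k$ and all $(j,d)$-large $c$,
$$\operatorname{card}\{x\in A_j;\ |\langle c,\psi_{x,d}\rangle|\le2^{15d}\}\le3\cdot4^{-d}\rho^j.\tag{8}$$

*Step 2: signs on all levels but one.* Let $I\ne\varnothing$, and set $\delta_j=\rho^{-j}\operatorname{card}(I\cap A_j)$ and $\bar\delta=\max_j\delta_j$. For independent centered variables $\eta_x$ with $E\eta_x^2\le1$, consider
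$$y_{j,d}=\rho^{-j}\sum_{x\in I\cap A_j}\eta_x\varphi_{x,d}.$$
The triangle inequality gives $E\|y_{j,d}\|_1\le2^{24d}\delta_j$. Orthogonality gives
$$E\|y_{j,d}\|_1\le\rho^{(j-d)/2}E\|y_{j,d}\|_2\le2^{24d}\rho^{-d/2}\delta_j^{1/2}.$$
Taking the geometric mean of these two bounds and using $\rho\ge2^{100}$, we obtain
$$E\|y_{j,d}\|_1\le2^{-d}\delta_j^{3/4},\qquad\rho^{(j-d)/2}E\|y_{j,d}\|_2\le2^{-d}.\tag{9}$$

Let $p$ maximize $2^j\delta_j$, and put $\delta=\delta_p$ and $L=\lceil\log_2(1/\delta)\rceil+2$. Let $y=\sum_{x\in I\setminus A_p}\sigma_xz_x$ with independent random signs, and let $y^i$ be its restriction to $A_i$. For $j\ge i$ we have $\delta_j\le\min(\bar\delta,2^{p-i}\delta)$. So (9) gives
$$E\|y^i\|_1\le2\min(\bar\delta,2^{p-i}\delta)^{3/4},\qquad\rho^{i/2}E\|y^i\|_2\le2.$$
At most $4+\log_2(1/\bar\delta)$ indices $i\ge p-L$ satisfy $2^{p-i}\delta>\bar\delta$, and the other indices contribute a geometric series. Thus
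$$\sum_{i\ge p-L}E\|y^i\|_1\le K\bar\delta^{3/4}\log(e/\bar\delta)\le K\bar\delta^{1/2}.$$
Apply Markov's inequality to this sum and to $\sum_{1\le d<p}2^{-d}\rho^{(p-d)/2}\|y^{p-d}\|_2$. We can then fix the signs so that
$$\sum_{i\ge p-L}\|y^i\|_1\le K\bar\delta^{1/2},\qquad\rho^{(p-d)/2}\|y^{p-d}\|_2\le6\cdot2^d\quad(1\le d<p).\tag{10}$$

*Step 3: signs on level $p$.* We claim that for every $c\in[-1,1]^W$,
$$\sum_{L<d<p}\langle c,y^{p-d}\rangle\le3\delta+\sum_{x\in I\cap A_p}|\langle c,z_x\rangle|.\tag{11}$$
By (10) and the Cauchy–Schwarz inequality, the term of index $d$ on the left is at most $6\cdot2^d$. It is at most $9\cdot2^{-d}$ if $c$ is not $(p,d)$-large. So if $c$ is $(p,d)$-large for no $d$ with $L<d<p$, the left side is at most $9\cdot2^{-L}\le3\delta$.

Otherwise, let $d$ be the largest such index. The left side is then at most $2^{d+4}$. Since $d>L$, we have $2^{-d}\le\delta$ and $3\cdot4^{-d}\le\delta/2$. By (8), at least $\delta\rho^p/2$ points $x$ of $I\cap A_p$ satisfy
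$$\rho^p|\langle c,z_x\rangle|\ge2^{15d}-\sum_{0\le d'\le d/2}2^{24d'}\ge2^{15d-1}.$$
The right side of (11) is therefore at least $2^{14d-2}\ge2^{d+4}$. This proves the claim.

By (10), (11) and the minimax theorem,
$$\min_{s\in[-1,1]^{I\cap A_p}}\Big\|y+\sum s_xz_x\Big\|_1=\max_{c\in[-1,1]^W}\Big(\langle c,y\rangle-\sum_{x\in I\cap A_p}|\langle c,z_x\rangle|\Big)\le K\bar\delta^{1/2}.$$
Finally, replace the optimal $s_x$ by independent signs $\sigma_x$ with mean $s_x$. By (9) with $\eta_x=\sigma_x-s_x$, this adds at most $2\delta^{3/4}$ to the expected norm. □

PROOF OF THEOREM 9. We construct finite classes $G_l$, $l\ge1$, with disjoint supports, and take $\mathscr F=\bigcup_lG_l$.

Given $l$, let $Q=4^l$ and $\rho=\rho_0Q$. For an integer $k\ge Q$ to be chosen below, let $M=\rho^{2k}$ and $N=M^2$. Take $M$ disjoint copies of $W$, and give each of their points the mass $1/(QN)$. Their total mass is at most $4^{-l}$. The mass left over after all $l$ is put on one extra point, where all functions vanish.

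A function belongs to $G_l$ if it vanishes outside these copies and, on each copy, has the form
$$f(x)=\frac Qk\langle c,z_x\rangle,$$
where $c\in\{0,1\}^W$ has at most $\rho^j/Q$ ones in each $A_j$. The vector $c$ is chosen separately for each copy. We have $0\in G_l$, and $|f|\le1$ because $\|z_x\|_1\le1$.

*The discrepancy.* Consider one copy and a sample of size $n$. The number $Z_j$ of observations in $A_j$ is binomial with mean $s\rho^j$, where $s=n/(QN)$.

If $s\rho^j\le1$, then $E(\rho^{-j}Z_j)^{1/2}\le\rho^{-j/2}EZ_j=s\rho^{j/2}$. For the other values of $j$, we use
$$(\rho^{-j}Z_j)^{1/2}\le s^{1/2}+|\rho^{-j}Z_j-s|^{1/2},$$
where the last term has expectation at most $(s\rho^{-j})^{1/4}$. Summing two geometric series gives $E\max_j(\rho^{-j}Z_j)^{1/2}\le5s^{1/2}$.

In any subfamily of the sample, we can cancel repeated points in pairs and apply Lemma 10 to what remains in each copy. Hence
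$$ED_n(G_l)\le\frac{KQ}kM\min(1,s^{1/2})\le\frac{KQ}k\min(n,N)^{1/2}.\tag{12}$$

The monotonicity assumptions give $b_n\ge N^{-1/2}b_N\min(n,N)^{1/2}$ for all $n$. They also give $n^{-1/2}b_n\log n\le8kN^{-1/2}b_N\log\rho$ for $N\le n<\rho^4N$. So $kN^{-1/2}b_N$ is unbounded as a function of $k$. We can therefore choose $k$ such that the right side of (12) is at most $2^{-l}b_n$ for all $n$, and so large that $\sum_{l'<l}\operatorname{card}G_{l'}\le e^M$. Since the supports are disjoint,
$$ED_n(\mathscr F)\le\sum_lED_n(G_l)\le b_n.$$

*The entropy condition.* Let $G_{l,i}$ consist of the functions of $G_l$ whose vectors $c$ are all supported by $A_1\cup\dots\cup A_i$, so that $G_{l,0}=\{0\}$. By erasing the coordinates in $A_i$, we see that each element of $G_{l,i}$ is at squared distance at most
$$\frac M{QN}\cdot\frac{Q^2}{k^2}\,\rho^{-i}\Big(\frac1Q+\sum_{d\ge1}2^{48d}\rho^{-d}\Big)\le\frac{2\rho^{-i}}{Mk^2}$$
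from $G_{l,i-1}$. Moreover,
$$\log\operatorname{card}\Big(G_{l,i}\cup\bigcup_{l'<l}G_{l'}\Big)\le3M\rho^i\,\frac{\log(eQ)}Q.$$

List these unions in the lexicographic order of $(l,i)$. We obtain finite classes $\{0\}=H_0\subset H_1\subset\cdots$ with union $\mathscr F$, and numbers $d_m$ such that each element of $H_m$ is within $d_m$ of $H_{m-1}$ and
$$\sum_md_m(\log\operatorname{card}H_m)^{1/2}\le\sum_l\big(6\cdot4^{-l}\log(e4^l)\big)^{1/2}<\infty.$$
The class $H_m$ is a $\lambda$-net of $\mathscr F$ whenever $\lambda\ge\sum_{m'>m}d_{m'}$. So this series bounds the entropy integral.

*Failure of the CLT.* Take $n=N$. In a given copy of $A_j$, let $O$ be the number of points that are observed exactly once, and with sign $\varepsilon_i=1$. Set $m=\rho^j/Q\ge2$. Then $EO\ge(m/2)(1-1/Q)\ge m/4$. Also $O$ is bounded by a binomial variable of mean $m/2$, so $EO^2\le m^2/2$. Therefore
$$E\min(m,O)\ge EO-\frac{EO^2}{4m}\ge\frac m8.$$

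In each copy of each $A_j$, let $c$ be the indicator of the first $\min(m,O)$ of these points. This defines a random $f\in G_l$. If $X_i\in A_j$ and $d\ge1$, then $\langle c,\varphi_{X_i,d}\rangle$ does not depend on $\varepsilon_i$. So only the terms with $d=0$ contribute to $E\sum_i\varepsilon_if(X_i)$, and
$$R_N(G_l)\ge M\sum_{j\le k}\frac Qk\,\rho^{-j}\,\frac{\rho^j}{8Q}=\frac{N^{1/2}}8.$$
The functions of $G_l$ have norm at most $2^{-l}$, so $G_l\subset\mathscr F_\delta$ for large $l$. Since $N\to\infty$ with $l$, we get $r(\delta)\ge1/8$ for every $\delta>0$. □

The same example shows that Theorem A does not extend to functions by simply weighting each shattered point with its margin. Indeed, suppose that $\mathscr F$, or even its convex hull, shatters $(X_i)_{i\in I}$ around fixed levels with gaps $v_i$. The last step of the proof of Lemma 7 gives $\sum_Iv_i\le2D_n(\mathscr F)$, and this has expectation $o(n^{1/2})$ when $b_n=o(n^{1/2})$.

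Finally, the pregaussian hypothesis cannot be removed from (I). Let $P$ give the integer $q\ge2$ a mass $p_q$ proportional to $(q\log q)^{-2}$, and let $\mathscr F$ be the class of finite sets. Then $D_n(\mathscr F)$ is at most the number of distinct observations, so
$$ED_n(\mathscr F)\le\sum_q\min(1,np_q)=O(n^{1/2}/\log n).$$
However, $\sum p_q^{1/2}=\infty$, so $\mathscr F$ is not pregaussian.
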